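# A Short Proof of Manifold Identification for Regularized Modernized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Huang and Lee (2022): when the proximal iterates of their algorithm RMDA converge to a nondegenerate point, they almost surely lie in its active manifold from some iteration on. We compare each stochastic gradient with its value at the limit point, which reduces the probabilistic part to the strong law of large numbers for independent vectors. Identification then follows from two inequalities between an iterate and a nearby point of the manifold. No gradient-tracking theorem or identification theorem is invoked. The argument also removes several hypotheses of the original result, including its condition on the distance between consecutive iterates.

## 1 Introduction

A nonsmooth regularizer can give a trained neural network a useful structure, such as whole groups of zero weights. Convergence to a structured model does not deliver this structure in finite time: a weight that decays like $2^{-t}$ is never zero. One therefore wants the iterates to enter, and remain in, the manifold of nearby models that share the structure of the limit. This property is called manifold identification.

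Its deterministic theory rests on partial smoothness (Lewis, 2002) and was developed by Hare and Lewis (2004), Lewis and Zhang (2013), and Drusvyatskiy and Lewis (2014). For convex stochastic problems, Lee and Wright (2012) and Duchi and Ruan (2021) proved identification for dual averaging, using the fact that averaging suppresses the gradient noise. Huang and Lee (2022) treated the possibly nonconvex problem

$$
\min_{W\in\mathcal E}\ F(W):=f(W)+\psi(W),\qquad f(W):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(W)], \tag{1}
$$

where $\mathcal E$ is a Euclidean space, $f$ is finite, and $\psi:\mathcal E\to\mathbb R\cup\{+\infty\}$ is the regularizer. Their main result, Theorem 2 of that paper, establishes identification for RMDA, a dual averaging method with momentum.

Their proof depends on two external results. A theorem of Gupal (1979) shows that the averaged gradient tracks the moving target $\nabla f(W^{t-1})$, provided the iterates move slowly enough. An identification lemma from Lee (2023) finishes the proof once its hypotheses have been verified for $F$. Their later analysis of an adaptive variant (Huang and Lee, 2024) uses a result of Ruszczyński (1980) and retains the condition of slow movement.

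Both steps can be shortened. The theorem concerns runs that converge to a given point, so there is no moving target to track. Moreover, each proximal iterate minimizes an explicit function, so it can be compared directly with a point of the manifold. These observations give the following contributions.

- ***Variance reduction from the strong law***: One triangle inequality replaces the tracking theorem by a statement about independent random vectors.
- ***Direct identification***: We show that the displacement $D^t$ of the iterate from the manifold satisfies $\|D^t\|\le o(1)\|D^t\|$. This needs no subgradient at the iterate, no convergence of objective values, and no subsequence.
- ***Fewer hypotheses***: Slow movement of the iterates, subdifferential continuity, and outer semicontinuity of $\partial\psi$ are no longer assumed. A second moment is assumed only at the initial point.

The closest work on the geometric side is by Wu, Lee, and Xie (2026), whose Lemma 3.5 is the shortest proof of deterministic identification that we know. Our comparison point is the one they use, and it goes back to Lewis (2002, Theorem 6.1). Our lower bound (8) is also a step in their Lemma 3.5 and in their linear-growth Theorem 3.6. Splitting a stochastic gradient at the solution is likewise a familiar device (Polyak and Juditsky, 1992; Duchi and Ruan, 2021, Section 4.1). We claim none of these ingredients, only the shorter proof built from them. Section 3.1 compares it with the original proof improved by the lemma of Wu, Lee, and Xie.

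## 2 Algorithm

RMDA combines regularized dual averaging (Xiao, 2010) with the momentum step of Jelassi and Defazio (2020). Its inputs are a point $W^0$ and schedules $\eta_t>0$ and $c_t\in[0,1]$. Put

$$
\beta_t:=\sqrt t,\qquad s_t:=\eta_t\beta_t,\qquad \alpha_t:=\sum_{k=1}^t s_k .
$$

With independent samples $\xi_1,\xi_2,\dots$ from $\mathcal D$, iteration $t\ge1$ computes

$$
V^t=\sum_{k=1}^t s_k\nabla f_{\xi_k}(W^{k-1}), \tag{2}
$$

$$
\tilde W^t\in\operatorname*{arg\,min}_{W\in\mathcal E}\ \langle V^t,W\rangle+\frac{\beta_t}{2}\|W-W^0\|^2+\alpha_t\psi(W), \tag{3}
$$

$$
W^t=(1-c_t)W^{t-1}+c_t\tilde W^t. \tag{4}
$$

The algorithm presupposes that (3) has a solution. If there are several, any of them may be chosen.

## 3 Analysis

We write $\partial\psi$ for the regular subdifferential and $\operatorname{relint}$ for the relative interior. The regularizer is described by the same two notions as in Huang and Lee (2022).

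**Definition 1** (Lewis, 2002). The function $\psi$ is *partly smooth* at $W^*$ relative to a set $\mathcal M\ni W^*$ when the following hold.

1. Near $W^*$, the set $\mathcal M$ is a $\mathcal C^2$ manifold on which $\psi$ is $\mathcal C^2$.
2. At each point of $\mathcal M$ near $W^*$, the function $\psi$ is regular and has a subgradient.
3. The subspace parallel to the affine hull of $\partial\psi(W^*)$ is the normal space $N$ of $\mathcal M$ at $W^*$.
4. The restriction of $\partial\psi$ to $\mathcal M$ is continuous at $W^*$.

Of item 4 we use only inner semicontinuity: if $Y^t\to W^*$ within $\mathcal M$, then each $U\in\partial\psi(W^*)$ is a limit of subgradients $U^t\in\partial\psi(Y^t)$.

**Definition 2** (Poliquin and Rockafellar, 1996). Let $\psi$ be finite at $W^*$ and locally lower semicontinuous there. It is *prox-regular* at $W^*$ when, for each $U\in\partial\psi(W^*)$, there are $\rho,r>0$ such that

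$$
\psi(X)\ge\psi(Y)+\langle U',X-Y\rangle-\frac\rho2\|X-Y\|^2
$$

whenever $U'\in\partial\psi(Y)$ and the quantities $\|X-W^*\|$, $\|Y-W^*\|$, $|\psi(Y)-\psi(W^*)|$, and $\|U'-U\|$ are all less than $r$.

### 3.1 Theoretical Results

The proofs are in Appendix A. We make the following assumption on the loss and the schedules.

**Assumption 1.** There is $L$ such that, for almost every $\xi$, the function $f_\xi$ is differentiable with an $L$-Lipschitz gradient. In addition,

$$
\mathbb E\|\nabla f_\xi(W^0)\|^2<\infty,\qquad \sum_t c_t=\infty,\qquad \sum_t\Big(\frac{s_t}{\alpha_t}\Big)^2<\infty,\qquad \frac{\beta_t}{\alpha_t}\to0 .
$$

The first step is that momentum preserves limits. This is Lemma 1 of Huang and Lee (2022), which we reprove.

**Lemma 1.** *If $\sum c_t=\infty$ and $\tilde W^t\to W^*$, then $W^t\to W^*$.*

The next lemma contains the only probabilistic argument.

**Lemma 2.** *Let Assumption 1 hold and fix $W^*\in\mathcal E$. Then $f$ is differentiable, and $V^t/\alpha_t\to\nabla f(W^*)$ almost surely on the event $\{\tilde W^t\to W^*\}$.*

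The main theorem follows by a deterministic argument applied to each run.

**Theorem 1.** *Let Assumption 1 hold and fix $W^*\in\mathcal E$. Suppose that $\psi$ is prox-regular at $W^*$, that it is partly smooth there relative to $\mathcal M$, and that*

$$
-\nabla f(W^*)\in\operatorname{relint}\partial\psi(W^*). \tag{5}
$$

*Then, almost surely on the event $\{\tilde W^t\to W^*\}$, there is $T_0$ such that*

$$
\tilde W^t\in\mathcal M\qquad\text{for all }t\ge T_0 .
$$

*In particular, if that event has positive probability, identification has conditional probability one.*

Theorem 1 contains Theorem 2 of Huang and Lee (2022). The conclusion is the same, and every hypothesis above is among theirs; our moment condition is the case $t=1$ of their bound $\mathbb E_{\xi_t}\|\nabla f_{\xi_t}(W^{t-1})\|^2\le C$. They further assume that $\sum s_t/\alpha_t=\infty$, that a stationary point exists, that $\psi$ is subdifferentially continuous and $\partial\psi$ is outer semicontinuous at $W^*$, and that

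$$
\frac{\alpha_t}{s_t}\,\|W^{t+1}-W^t\|\to0\quad\text{almost surely}. \tag{6}
$$

Appendix B.2 gives a quadratic loss for which Theorem 1 applies and (6) fails almost surely.

The shortest earlier proof that we can assemble is that of Huang and Lee (2022), with Lemma 3.5 of Wu, Lee, and Xie (2026) as its last step. It compares with ours as follows.

| Stage | Earlier proof | This paper |
|---|---|---|
| Limit of $V^t/\alpha_t$ | Cite a tracking theorem for a moving target with dependent noise, using (6) | Apply the strong law to independent vectors at one fixed point |
| Preparation | Construct vanishing subgradients of $F$; deduce $F(\tilde W^t)\to F(W^*)$; transfer partial smoothness and prox-regularity from $\psi$ to $F$ | None |
| Identification | Reach a contradiction along a subsequence of unit directions, using subgradients on and off $\mathcal M$ | Estimate directly, using subgradients on $\mathcal M$ only |

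## 4 Applications in Deep Learning

Structured sparsity shows the mechanism in closed form. Let $\psi(W)=\sum_g\lambda_g\|W_g\|$, where the groups $g$ are disjoint and $\lambda_g>0$. The active manifold consists of the models that vanish on every group on which $W^*$ vanishes. Solving (3) gives

$$
\tilde W^t_g=0\iff\Big\|\frac{V^t_g}{\alpha_t}-\frac{\beta_t}{\alpha_t}W^0_g\Big\|\le\lambda_g .
$$

By Lemma 2, the norm tends to $\|\nabla_g f(W^*)\|$ on almost every run converging to $W^*$. If $W^*_g=0$, condition (5) makes this limit strictly smaller than $\lambda_g$, so the group is eventually zero. In the general proof, the number $\epsilon$ in Appendix A.3 plays the role of this margin.

## 5 Conclusions

Manifold identification for RMDA follows from the strong law at the limit point and one comparison in the proximal subproblem. The resulting proof is shorter than its predecessors and uses fewer hypotheses. As in the original theorem, the result concerns runs on which $\tilde W^t$ converges, and it does not assert that convergence occurs.

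# Appendices

## A Proofs

Besides the inverse function theorem, we use two textbook facts.

**Toeplitz's lemma.** Let $a_k\to a$ in a Euclidean space. If $p_{tk}\ge0$, $\sum_{k\le t}p_{tk}=1$, and $p_{tk}\to0$ as $t\to\infty$ for each fixed $k$, then $\sum_{k\le t}p_{tk}a_k\to a$.

**Kolmogorov's strong law** (Shiryaev, 1996, Chapter IV, §3, applied to each coordinate). Let $X_k$ be independent random vectors with mean zero, and let $0<\alpha_k\uparrow\infty$. If $\sum_k\mathbb E\|X_k\|^2/\alpha_k^2<\infty$, then $\alpha_t^{-1}\sum_{k\le t}X_k\to0$ almost surely.

### A.1 Proof of Lemma 1

Set $\tilde W^0:=W^0$. By (4), $W^t$ is a convex combination of $\tilde W^0,\dots,\tilde W^t$ in which $\tilde W^k$ has weight at most $\prod_{j=k+1}^t(1-c_j)$. This product tends to zero because $\sum c_j=\infty$, so Toeplitz's lemma applies. ∎

### A.2 Proof of Lemma 2

For every $W$, the vector $\nabla f_\xi(W)$ is square integrable, since it lies within $L\|W-W^0\|$ of $\nabla f_\xi(W^0)$. Taking expectations in $|f_\xi(W+H)-f_\xi(W)-\langle\nabla f_\xi(W),H\rangle|\le\frac L2\|H\|^2$ shows that $\nabla f(W)$ exists and equals $\mathbb E\nabla f_\xi(W)$.

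Thus the vectors $\zeta_k:=\nabla f_{\xi_k}(W^*)-\nabla f(W^*)$ are independent and identically distributed, with mean zero and finite variance. By (2) and the Lipschitz bound,

$$
\Big\|\frac{V^t}{\alpha_t}-\nabla f(W^*)\Big\|\le\Big\|\frac1{\alpha_t}\sum_{k=1}^t s_k\zeta_k\Big\|+L\sum_{k=1}^t\frac{s_k}{\alpha_t}\|W^{k-1}-W^*\| .
$$

We have $\alpha_t\uparrow\infty$ because $\sqrt t/\alpha_t\to0$. Since $\sum(s_k/\alpha_k)^2<\infty$, the first term on the right tends to zero almost surely by the strong law, applied without any conditioning. The second tends to zero whenever $\tilde W^t\to W^*$, by Lemma 1 and Toeplitz's lemma. ∎

### A.3 Proof of Theorem 1

Put $U^*:=-\nabla f(W^*)$. By Lemma 2, it suffices to consider a run on which $\tilde W^t\to W^*$ and $-V^t/\alpha_t\to U^*$. Throughout, $t$ is sufficiently large.

By the inverse function theorem, the orthogonal projection of $\mathcal M$ onto its tangent space $N^\perp$ is a local diffeomorphism at $W^*$. Hence there are points $Y^t\in\mathcal M$ with $Y^t\to W^*$ that have the same projection as $\tilde W^t$. That is,

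$$
D^t:=\tilde W^t-Y^t\in N,\qquad D^t\to0 .
$$

Item 1 of Definition 1 gives $\psi(Y^t)\to\psi(W^*)$.

The objective in (3) is no larger at $\tilde W^t$ than at $Y^t$. After division by $\alpha_t$, this reads

$$
\psi(\tilde W^t)-\psi(Y^t)\le\langle G^t,D^t\rangle,\qquad G^t:=-\frac{V^t}{\alpha_t}-\frac{\beta_t}{\alpha_t}\Big(\frac{\tilde W^t+Y^t}{2}-W^0\Big)\to U^* . \tag{7}
$$

For a bound in the other direction, fix $U\in\partial\psi(W^*)$. Item 4 gives $U^t\in\partial\psi(Y^t)$ with $U^t\to U$, so Definition 2 yields

$$
\psi(\tilde W^t)-\psi(Y^t)\ge\langle H^t,D^t\rangle,\qquad H^t:=U^t-\frac\rho2D^t\to U . \tag{8}
$$

Together, (7) and (8) give

$$
\langle U-U^*,D^t\rangle\le\big(\|G^t-U^*\|+\|H^t-U\|\big)\|D^t\|=o(1)\,\|D^t\| . \tag{9}
$$

Let $e_1,\dots,e_m$ be an orthonormal basis of $N$. By item 3 and (5), there is $\epsilon>0$ such that all $2m$ vectors $U^*\pm\epsilon e_i$ belong to $\partial\psi(W^*)$. Applying (9) to each of them and using $D^t\in N$, we obtain

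$$
\epsilon\|D^t\|\le\sum_{i=1}^m\epsilon\,|\langle e_i,D^t\rangle|\le o(1)\,\|D^t\| .
$$

Therefore $D^t=0$, and so $\tilde W^t=Y^t\in\mathcal M$, for all large $t$. ∎

## B Additional Discussions

Nothing in this appendix is needed for Theorem 1.

### B.1 Stationarity of the Limit

Huang and Lee (2022, Theorem 1) also prove, without (5), that the limit is stationary if $\partial\psi$ is outer semicontinuous there. This too follows from Lemma 2. The optimality condition of (3) is

$$
-\frac{V^t}{\alpha_t}-\frac{\beta_t}{\alpha_t}(\tilde W^t-W^0)\in\partial\psi(\tilde W^t).
$$

On almost every run converging to $W^*$, the left side tends to $-\nabla f(W^*)$. Outer semicontinuity then gives $0\in\nabla f(W^*)+\partial\psi(W^*)=\partial F(W^*)$.

### B.2 An Example in Which (6) Fails

Let $W=(x,y)\in\mathbb R^2$, let $\xi$ be uniform on $\{-1,1\}$, and take

$$
f_\xi(W)=\tfrac12(x-\xi)^2+\xi y,\qquad\psi(W)=\tfrac12|y|,\qquad W^0=0,\qquad c_t=1,\qquad\eta_t=t^{-1/2}.
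$$

Then $s_t=1$ and $\alpha_t=t$. The hypotheses of Theorem 1 hold with $W^*=0$ and $\mathcal M=\{y=0\}$. Write $W^t=\tilde W^t=(x_t,y_t)$.

We first check that $W^t\to0$ almost surely. We have $y_t=0$ whenever $|\sum_{k\le t}\xi_k|\le t/2$, which almost surely holds for all large $t$. The numbers $z_t:=\sqrt t\,x_t$ satisfy

$$
z_1=\xi_1,\qquad z_t=\Big(1-\frac1{\sqrt{t-1}}\Big)z_{t-1}+\xi_t\quad(t\ge2).
$$

By induction, $z_t$ is a linear combination of $\xi_1,\dots,\xi_t$ with deterministic coefficients whose squares sum to at most $\sqrt t$. Hoeffding's inequality gives $\mathbb P(|x_t|\ge\delta)\le2\exp(-\delta^2\sqrt t/2)$ for each $\delta>0$. By the Borel–Cantelli lemma, $x_t\to0$ almost surely.

The same recursion gives

$$
\sqrt t\,(x_t-x_{t-1})=\xi_t-\big(1+\sqrt t-\sqrt{t-1}\big)x_{t-1},
$$

whose absolute value tends to $1$. The quantity in (6) is at least $t\,|x_{t+1}-x_t|$, so it tends to infinity almost surely.
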